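# Realizable Instances of Unary Views: Counting Thresholds and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of unary conjunctive views maps each finite database to a structure that has only unary relations. We ask which structures arise in this way. The answer depends only on the number of elements in each Boolean combination of the views, counted up to a threshold. Our main result is that, for $n$ views of length at most any fixed $m\ge 21$, the worst-case threshold is triply exponential in $n$. We then study two decision problems, with the vocabulary and the views as unrestricted input. The first is whether two sets of unary conjunctive views produce the same structures. The second is whether some structure produced by the views reveals that a given Boolean conjunctive query is false. Both are complete for doubly exponential time with an NEXPTIME oracle. They are therefore 3-NEXPTIME-hard, although satisfiability of equality-free first order queries over the same views is in 2-EXPTIME.

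**Keywords:** unary view, conjunctive query, realizability, quantifier rank, view equivalence, information disclosure.

## 1. Introduction

A user who sees a database through views does not see arbitrary relations. The views are computed from a common source, so their definitions constrain their contents. These constraints determine which queries over the views are satisfiable, which updates to the views can be carried out, and what the views give away about the source.

Bailey, Dong and To [2010] studied first order logic over unary conjunctive views, which they called UCV. They proved that a satisfiable UCV query has a model of doubly exponential size. To relate the source to the views, they called a unary structure *realizable* if it is the result of evaluating the views on some database. Since UCV has no equality, it detects only which Boolean combinations of the views are empty. In this paper we study the class of realizable structures itself, including the sizes of those combinations. It turns out to be far more complex than the bounded model theorem suggests.

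### 1.1 Informal Statement of the Problem

Consider the views
$$V_1(x)\leftarrow E(x,y),E(y,z),E(z,x)\qquad\qquad V_2(x)\leftarrow E(x,x).$$
If $V_2$ is empty, then $V_1$ can have zero elements, or three or more, but it cannot have one or two. So these views count up to three, even though their definitions use neither inequality nor negation.

Our question is *how far $n$ unary conjunctive views can count*. The views cut the universe into $2^n$ regions. We look for the least $t$ such that region sizes above $t$ can be replaced by $t$ without affecting realizability, and we call it the *threshold* of the views.

A bounded model theorem does not answer this question. It supplies one small database for each possible pattern of empty regions. There may be other databases in which some region is smaller still, at the price of making another region much larger. The threshold measures the worst such trade-off.

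### 1.2 Contributions

All results concern finite databases. The length of a view is the total arity of the atoms in its body.

- The threshold of $n$ unary conjunctive views of length at most $m$ is at most $2^{(2nm)^{O(m2^n)}}$ (Theorem 4.1).
- There are $n$ views of length at most 21, over $O(n)$ unary and binary relations, with threshold $2^{2^{2^{\Omega(n)}}}$ (Theorem 5.1). For views of bounded length, every possible pattern of empty regions already occurs in a database of singly exponential size. The threshold is thus two exponentials higher.
- Deciding whether two view sets have the same realizable structures is complete for $\text{2-EXPTIME}^{\text{NEXPTIME}}$. So are the corresponding containment problem and the problem of whether the views can reveal that a Boolean conjunctive query is false (Theorem 6.1). The hardness proofs use unbounded arities and disconnected view bodies.
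- Views can avoid revealing that a query is false on every database below a triply exponential size, and yet reveal it on a larger one (Theorem 6.2).

The lower bounds rest on the following idea. Views cannot say that a relation is a function. However, if a region is as small as the views allow, the pigeonhole principle makes inequality on that region definable by a positive query. We can then force relations into the region to be functions, and force a second region to contain all pairs from the first. If the second region is again as small as possible, the argument repeats. A set of $O(k)$ views can sustain $2^k-1$ such squarings.

### 1.3 Paper Outline

Section 2 fixes notation and Section 3 defines the threshold. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the decision problems, and Section 7 considers variations of the definitions. Earlier work, including the sources of the techniques we use, is discussed in Section 8. Section 9 concludes.

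## 2. Preliminaries

### 2.1 Structures and Views

Vocabularies are finite and relational, with positive arities and no constants. A structure $\mathbf I$ has a non-empty universe $I$, and is finite unless we say otherwise. A *fact* of $\mathbf I$ is an atom $R(\bar a)$ that is true in it. A relation is *full* if it contains all tuples over the universe.

A *view* is a rule $V(x)\leftarrow R_1(\bar u_1),\dots,R_r(\bar u_r)$ in whose body $x$ occurs. The other variables are existentially quantified. Its *length* is $|\bar u_1|+\dots+|\bar u_r|$. Homomorphisms preserve membership in views. A conjunction is *connected* if its variables form a connected graph, where two variables are adjacent when they share a conjunct. As in Bailey et al. [2010], view bodies need not be connected.

A *view set* is a tuple $\mathcal V=(V_1,\dots,V_n)$ of views. An *instance* is a structure with $n$ unary relations. The structure $\mathbf I$ *realizes* the instance $\langle I;V_1(\mathbf I),\dots,V_n(\mathbf I)\rangle$. We write $\mathrm{Im}(\mathcal V)$ for the class of realizable instances. Elements that lie in no view are part of the instance. Section 7 shows that the main results also hold if such elements are ignored.

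### 2.2 Types and Profiles

The *type* of an element is the set of all $i$ such that the element lies in $V_i$. The *profile* of an instance is the function $p$ that gives the number of elements of each type. It determines the instance up to isomorphism, so we also speak of realizable profiles.

Write $p\wedge t$ for the pointwise minimum of $p$ and the number $t\ge1$. By the usual Ehrenfeucht–Fraïssé argument (see Libkin [2004]), instances with profiles $p$ and $p'$ agree on all first order sentences with equality of quantifier rank at most $t$ iff $p\wedge t=p'\wedge t$.

### 2.3 Other Notation

Logarithms are to base 2, and $\exp_3(x)=2^{2^{2^x}}$. The class $\text{2-EXPTIME}^{\text{NEXPTIME}}$ consists of the problems decidable in deterministic doubly exponential time with an NEXPTIME oracle. Oracle questions may be doubly exponentially long. The class is closed under complement, and by padding it contains 3-NEXPTIME. Completeness refers to polynomial time many-one reductions.

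## 3. Definition of the Counting Threshold

**Definition 3.1.** The *threshold* $\theta(\mathcal V)$ is the least $t\ge1$ such that, for every profile $p$, the profile $p$ is realizable iff $p\wedge t$ is realizable.

Write $p\sqsubseteq p'$ if $p\le p'$ pointwise and the two profiles are zero on the same types. A *minimal* profile is one that is $\sqsubseteq$-minimal among the realizable profiles.

**Lemma 3.2.** *If $p$ is realizable and $p\sqsubseteq p'$, then $p'$ is realizable.*

*Proof.* Let $\mathbf I$ realize $p$. Choose a set $I'$ and a surjection $f:I'\to I$ that sends exactly $p'(\tau)$ elements to elements of type $\tau$, for each $\tau$. Let $R(\bar a)$ hold in $\mathbf I'$ iff $R(f(\bar a))$ holds in $\mathbf I$. Then $f$ and all its right inverses are homomorphisms. Every $a\in I'$ is in the range of some right inverse, so $a$ and $f(a)$ have the same type. ∎

**Lemma 3.3.** *For $t\ge1$, the following are equivalent.*

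1. *For every profile $p$, the profile $p$ is realizable iff $p\wedge t$ is.*
2. *No minimal profile has an entry greater than $t$.*
3. *$\mathrm{Im}(\mathcal V)$ is defined, among finite instances, by a first order sentence with equality of quantifier rank at most $t$.*

*Proof.* Statements 1 and 3 are equivalent by Section 2.2. Since $p\wedge t\sqsubseteq p$, statement 1 implies statement 2. Now assume statement 2. If $p$ is realizable, take a minimal $p_0\sqsubseteq p$. Then $p_0\sqsubseteq p\wedge t$, so $p\wedge t$ is realizable by Lemma 3.2. The converse direction of statement 1 also follows from that lemma. ∎

Dickson's lemma shows that there are finitely many minimal profiles, so the threshold always exists. That argument gives no bound on it.

## 4. An Upper Bound on the Threshold

Throughout this section, $\mathcal V$ consists of $n$ views of length at most $m$.

**Theorem 4.1.** *There is an absolute constant $c$ such that $\theta(\mathcal V)\le 2^{(2nm)^{cm2^n}}$.*

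Realizability of a given profile can be tested by exhaustive search. Hence Lemma 3.3 yields the following.

**Corollary 4.2.** *From $\mathcal V$ one can compute a first order sentence with equality that defines $\mathrm{Im}(\mathcal V)$ among finite instances and has quantifier rank at most $\exp_3(n+O(\log 2nm))$.*

We derive the theorem by iterating the next proposition.

**Proposition 4.3.** *There is a number $d=(2nm)^{O(m)}$ with the following property. For every structure $\mathbf I$ and non-empty $K\subseteq I$, there is a structure $\mathbf I'$ with $K\subseteq I'$ and $|I'|\le(2|K|)^d$ such that*

1. *each element of $K$ has the same type in $\mathbf I'$ as in $\mathbf I$, and*
2. *each element of $I'\setminus K$ has the type of some element of $I\setminus K$.*

If $K$ consists of one element of each type, this is a bounded model theorem for UCV. For fixed $m$ the resulting bound is $2^{n^{O(1)}}$.

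*Proof of Theorem 4.1.* Let $\mathbf I$ realize a minimal profile $p$. List the types that occur in order of their sizes $e_1\le\dots\le e_s$, where $s\le2^n$, and put $e_0=1$.

Fix $j$ with $0\le j<s$. Let $K$ contain all elements of the first $j$ types and one element of each remaining type, so that $|K|\le2^ne_j$. The structure $\mathbf I'$ of Proposition 4.3 has the same types as $\mathbf I$, and the first $j$ of them have unchanged sizes. If $|I'|<e_{j+1}$, its profile would be strictly below $p$. Therefore
$$e_{j+1}\le|I'|\le(2^{n+1}e_j)^d.$$
The numbers $f_j=n+1+\log e_j$ thus satisfy $f_{j+1}\le(d+1)f_j$. It follows that $\log e_s\le(n+1)(d+1)^{2^n}$, and Lemma 3.3 gives the theorem. ∎

*Proof of Proposition 4.3.* Put $\Delta=2nm$. We apply three procedures in turn. The first builds justification trees in the manner of Bailey et al. [2010]. The other two adapt the bounded-degree technique of Häggkvist and Hell [1993].

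*The procedure* `unravel`. For each $a\in I$, choose a witnessing valuation for every view that contains $a$. Let $\mathbf S_a$ be the set of facts used by these valuations. These facts have at most $nm$ argument positions in total.

We build a countable structure $\mathbf T$ and a map $\pi:T\to I$. Begin with the set $K$, on which $\pi$ is the identity, and process every element $t$ once, as follows. Let $a=\pi(t)$. For each element $b$ of $\mathbf S_a$ outside $K\cup\{a\}$, create a new element, called a *child* of $t$, and let $\pi$ send it to $b$. Then add a copy of $\mathbf S_a$ in which $a$ becomes $t$, elements of $K$ are unchanged, and the other elements become the corresponding children.

The map $\pi$ is a homomorphism, and every view that contains $\pi(t)$ is witnessed at $t$. So $t$ and $\pi(t)$ have the same type. Moreover, $\pi$ maps $T\setminus K$ into $I\setminus K$.

*The procedure* `tag`. Let $\Gamma$ be the graph on $T\setminus K$ in which distinct elements are adjacent if they share a fact. An element of $T\setminus K$ occurs only in its own copy and in its parent's copy. Hence the facts containing it have at most $\Delta$ argument positions, and $\Gamma$ has degree at most $\Delta$.

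Greedily give each vertex one of $\Delta^{2m+1}$ new *tags*, so that distinct vertices at distance at most $2m$ have distinct tags. Each element of $K$ serves as its own tag. The *record* of $t\in T\setminus K$ consists of its tag, its type, and the set of facts containing $t$, with all elements replaced by their tags. Define
$$D_0(t)=\text{the record of }t,\qquad D_{r+1}(t)=\bigl(D_0(t),\{D_r(t'):t'\text{ is adjacent to }t\}\bigr).$$
By induction, $D_{r+1}(t)$ determines $D_r(t)$.

*The procedure* `merge`. Identify elements of $T\setminus K$ that have the same value of $D_m$, and leave $K$ unchanged. Let $\mathbf I'$ be the quotient, whose facts are the images of the facts of $\mathbf T$.

A value of $D_m$ is built from at most $\Delta^{m+1}$ records. It can therefore be written as a word of length $\Delta^{O(m)}$ over an alphabet of size $|K|+\Delta^{O(m)}$. This gives $|I'|\le(2|K|)^{\Delta^{O(m)}}$. Conditions 1 and 2 follow from the subproperty below. ∎

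**Subproperty 4.4 (Correctness of `merge`).** *Each element of $\mathbf T$ has the same type as its image in $\mathbf I'$.*

*Proof.* The quotient map is a homomorphism, so no view membership is lost. For the converse, let $\nu$ be a valuation that satisfies the body of a view in $\mathbf I'$. We define a map $g$ from the range of $\nu$ to $T$ such that $g\circ\nu$ satisfies the body in $\mathbf T$. The map will fix $K$, and will send each class $y$ to an element with the same record as the members of $y$. Since records include types, this suffices.

The range of $\nu$ contains at most $m$ classes. Join two of them if they share a fact used by $\nu$. In each connected component choose a rooted spanning tree, and let $g$ send the root to one of its members $t_0$. We extend $g$ down the tree, keeping the following invariant: if $y$ has depth $j$, then $g(y)$ is within distance $j$ of $t_0$, and it has the same value of $D_{m-j}$ as the members of $y$.

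Suppose that $y$ has depth $j$ and that $y'$ is a child of $y$ in the spanning tree. Some $s\in y$ is adjacent in $\Gamma$ to some $s'\in y'$. We have $j<m$ and $D_{m-j}(s)=D_{m-j}(g(y))$. So $g(y)$ has a neighbour with the same value of $D_{m-j-1}$ as $s'$. Take this neighbour as $g(y')$.

Now let $R(y_1,\dots,y_r)$ be a fact used by $\nu$. It is the image of a fact $R(s_1,\dots,s_r)$ of $\mathbf T$. If all its arguments lie in $K$, there is nothing to check. Otherwise choose $i$ with $s_i\notin K$, and let $t_0$ be the element chosen for the component of $y_i$. Since $g(y_i)$ and $s_i$ have the same record, $\mathbf T$ has a fact $R(u_1,\dots,u_r)$ that contains $g(y_i)$ and in which each $u_l$ has the tag of $s_l$.

If $s_l\in K$, then $u_l=s_l=g(y_l)$. If $s_l\notin K$, then $u_l$ and $g(y_l)$ have the same tag and both lie within distance $m$ of $t_0$, so again they are equal. Thus $R(g(y_1),\dots,g(y_r))$ is a fact of $\mathbf T$. ∎

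## 5. A Matching Lower Bound

**Theorem 5.1.** *There is an $\varepsilon>0$ such that, for all sufficiently large $n$, some set of $n$ views of length at most 21, over $O(n)$ unary and binary relations, has threshold at least $\exp_3(\varepsilon n)$.*

Together with Theorem 4.1, this determines the order of the threshold.

**Corollary 5.2.** *For each fixed $m\ge21$, the largest threshold of $n$ views of length at most $m$ is $\exp_3(\Theta(n))$.*

### 5.1 Specifications

We describe the construction in an intermediate language, which is used again in Section 6. Divide a vocabulary into some unary symbols, called *colours*, and the remaining *hidden* symbols. A *literal* is an atom or a negated unary atom. A *specification* is a finite set of sentences of two kinds.

- A *requirement* has the form $\forall x\exists\bar y\,(\alpha_1\vee\dots\vee\alpha_r)$, where each $\alpha_j$ is a conjunction of literals, equalities and inequalities.
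- A *prohibition* has the form $\neg\exists\bar z\,\beta$, where $\beta$ is a non-empty connected conjunction of literals. We call $\beta$ its *pattern*.

A *colouring* is a structure over the colours. A specification *admits* a colouring if the colouring can be expanded to a model of the specification.

A specification is *plain* if it has no equalities or inequalities and negates only colours. Any specification can be made plain as follows.

- Remove each equality by identifying variables within its disjunct, keeping the name $x$.
- Replace $u\ne v$ by $\mathit{Ne}(u,v)$ for a new symbol $\mathit{Ne}$, and prohibit $\mathit{Ne}(z,z)$.
- For each negated hidden symbol $R$, replace $\neg R$ by a new symbol $\bar R$, require $R(x)\vee\bar R(x)$, and prohibit $R(z),\bar R(z)$.

The models of the original specification are exactly the reducts of the models of the plain one.

### 5.2 Repeated Squaring

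Fix $k\ge2$. Put $L=2^k-1$ and $N_i=2^{2^i}$, so that $N_0=2$ and $N_{i+1}=N_i^2$. We use colours $B_0,\dots,B_{k-1}$ and $A_0,\dots,A_k$. The *level* of an element is the number in $\{0,\dots,L\}$ whose $j$th binary digit is 1 iff the element lies in $B_j$. Let $c_i$ be the number of elements at level $i$.

A colouring is *levelled* if every $c_i$ is positive and each $A_j$ consists of the elements that lie in none of $B_0,\dots,B_{j-1}$. In particular, $A_k$ is then level 0.

**Proposition 5.3.** *There is a specification $\Phi_k$, consisting of $O(k)$ sentences of bounded size, that admits a colouring iff it is levelled and*
$$(c_0,\dots,c_L)\ \ge_{\mathrm{lex}}\ (N_0,\dots,N_L).$$

*Proof.* The hidden symbols have the following intended meanings. The binary relations $P_1,P_2$ give each element two coordinates in the preceding level. The binary relation $S$ is a cyclic successor on each level, and the unary relation $Z$ marks its zero. The binary relation $D$ records that two elements differ. The unary relation $Y$ marks elements of the top level. The unary relation $E$ marks elements that are *excused* because an earlier level has a surplus.

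The prohibitions are as follows.

**(P1)** Edges of $P_1$ and $P_2$ lead from a level $i\ge1$ to level $i-1$, edges of $S$ stay within a level, and $Y$ lies within level $L$.

This takes $O(k)$ patterns of bounded size. Subtracting one changes digit $j$ iff all lower digits are zero. So for $G\in\{P_1,P_2\}$ we prohibit $G(x,a),A_k(x)$, and for each $j<k$ we prohibit $G(x,a)$ together with each choice of signs for $A_j(x),B_j(x),B_j(a)$ that violates this rule. For each $j<k$ we also prohibit $S(x,y)$ with opposite signs for $B_j(x),B_j(y)$, and we prohibit $Y(y),\neg B_j(y)$.

**(P2)** For $F\in\{P_1,P_2,S\}$, prohibit $F(x,u),F(x,v),D(u,v)$.

**(P3)** For $F\in\{P_1,P_2,S\}$ and $G\in\{P_1,P_2\}$, prohibit
$$F(x,u),F(x,v),G(u,a),G(v,b),D(a,b).$$

The requirements follow. We omit $\forall x$, and each formula is understood to be converted to the required disjunctive form.

**(R0)** $A_0(x)$; also $A_{j+1}(x)\leftrightarrow(A_j(x)\wedge\neg B_j(x))$ for each $j<k$; and $\exists y\,Y(y)$.

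**(R1)** $A_k(x)\to\neg E(x)\wedge\exists y\,\bigl(S(x,y)\wedge D(x,y)\wedge(Z(x)\leftrightarrow\neg Z(y))\bigr)$.

**(R2)** If $\neg A_k(x)\wedge\neg E(x)$, then there are $a,b,y,a',b'$ such that
$$\begin{aligned}
&P_1(x,a)\wedge P_2(x,b)\wedge\bigl(Z(x)\leftrightarrow(Z(a)\wedge Z(b))\bigr)\wedge\bigl(a=b\vee D(a,b)\bigr)\\
&\wedge\ S(x,y)\wedge P_1(y,a')\wedge P_2(y,b')\wedge S(b,b')\\
&\wedge\ \bigl((\neg Z(b')\wedge a'=a)\vee(Z(b')\wedge S(a,a'))\bigr).
\end{aligned}$$

**(R3)** $E(x)\to\exists u,u',v\,\bigl(P_1(x,u)\wedge\bigl(E(u)\vee(S(u,v)\wedge S(u',v)\wedge u\ne u')\bigr)\bigr)$.

Necessity of the stated condition follows from Subproperty 5.4, applied to the first $i$ with $c_i\ne N_i$ if there is one. Sufficiency is Subproperty 5.5. ∎

Say that $u$ is *apart* from $v$ if $D(u,v)$ holds, or if $G(u,a),G(v,b),D(a,b)$ hold for some $a,b$ and some $G\in\{P_1,P_2\}$. By (P2) and (P3), two successors of one element under the same relation $P_1$, $P_2$ or $S$ are never apart.

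Level $i$ of a model is *exact* if the following conditions hold:

- it has $N_i$ elements, none of which lies in $E$;
- each of its elements is apart from all the others;
- its elements can be numbered $0,\dots,N_i-1$ so that, on this level, $S$ is the successor function modulo $N_i$ and $Z$ holds just at 0.

**Subproperty 5.4 (Soundness).** *The colouring of every model of $\Phi_k$ is levelled. If $c_j=N_j$ for all $j<i$, then:*

1. *every level below $i$ is exact;*
2. *$c_i\ge N_i$;*
3. *if $i\ge1$, then no element of level $i$ lies in $E$, each has a unique $P_1$-successor $a$ and a unique $P_2$-successor $b$, and every pair $(a,b)$ from level $i-1$ arises in this way.*

*Proof.* By (R0) and (P1), the colours $A_j$ are correct and level $L$ is non-empty. By (R2) and (R3), each element of positive level has a $P_1$-successor. Hence all levels are non-empty.

We now use induction on $i$, proving at each step that level $i$ is exact if $c_i=N_i$.

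By (R1), level 0 avoids $E$ and has elements both inside and outside $Z$. So $c_0\ge2$. If $c_0=2$, each of the two elements has the other as an $S$-successor and as a $D$-successor. They are therefore apart, and (P2) excludes $S$-loops. The level is exact.

Suppose that $i\ge1$ and level $i-1$ is exact, and identify the elements of that level with their numbers. That level avoids $E$, and $S$ is injective on it. So (R3) shows that level $i$ avoids $E$, and (R2) applies to every element $x$ of level $i$. The coordinates $a,b$ of $x$ are unique, because distinct elements of level $i-1$ are apart. Put
$$\mathrm{val}(x)=aN_{i-1}+b.$$
By (R2), $x$ has an $S$-successor of value $\mathrm{val}(x)+1$ modulo $N_i$. Hence all $N_i$ values occur, which proves statements 2 and 3. Requirement (R2) also shows that $Z(x)$ holds iff $\mathrm{val}(x)=0$. Since all pairs occur, it further shows that $D(a,b)$ holds for all distinct $a,b$ at level $i-1$.

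If $c_i=N_i$, then $\mathrm{val}$ is a bijection. Distinct elements of level $i$ then differ in a coordinate, so they are apart. By (P3), each element has only the $S$-successor already found. Thus level $i$ is exact. ∎

For the converse, take a levelled colouring with $(c_0,\dots,c_L)\ge_{\mathrm{lex}}(N_0,\dots,N_L)$. Let $i$ be the first index with $c_i\ne N_i$, or let $i=L$ if there is none. For each $j\le i$, choose any map $\mathrm{val}$ from level $j$ onto $\{0,\dots,N_j-1\}$, and choose one representative for each value. For $j<i$ this map is a bijection. The resulting *standard expansion* is defined as follows.

- On a level $j\le i$, the relation $S$ sends $x$ to the representative of $\mathrm{val}(x)+1$ modulo $N_j$. The relation $Z$ marks value 0, and $D$ relates elements of that level with different values.
- On a level $j$ with $1\le j\le i$, the relations $P_1,P_2$ send $x$ to the elements $a,b$ of level $j-1$ with $\mathrm{val}(x)=\mathrm{val}(a)N_{j-1}+\mathrm{val}(b)$.
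- The set $E$ consists of all levels above $i$. Each element of $E$ has a single $P_1$-edge to the preceding level. Edges from level $i+1$ lead to an element that shares its value with another element. Such an element exists, since $i<L$ implies $c_i>N_i$.
- The set $Y$ is level $L$. There are no other facts.

**Subproperty 5.5 (Completeness).** *Every standard expansion is a model of $\Phi_k$.*

*Proof.* The relations $P_1,P_2,S$ are partial functions and $D$ is irreflexive, so (P2) and (P3) hold. Conditions (P1), (R0) and (R1) hold by construction. Requirement (R2) describes the addition of one to a two-digit number in base $N_{j-1}$, and so it holds on every level $j$ with $1\le j\le i$. Two elements with the same value have the same $S$-successor, which gives (R3) on level $i+1$. On higher levels, (R3) holds through $E(u)$. ∎

*Proof of Theorem 5.1.* Make $\Phi_k$ plain, and replace each negated colour $\neg C$ by a new symbol $\bar C$. Let $U$ be another new unary symbol. Take the following views:

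- a view with body $C(x)$ and a view with body $\bar C(x)$, for each colour $C$;
- a view with head variable $x$ and body $U(x),\alpha_j$, for each disjunct $\alpha_j$ of each requirement;
- a view with body $\beta$ and an arbitrary head variable, for each prohibited pattern $\beta$.

There are $n_k=O(k)$ views. The longest come from (R2) and have length at most 21.

Call a type *good* if it contains exactly one of the two views for each colour, at least one view for each requirement, and no view for a prohibition. A structure in which all types are good is a model of $\Phi_k$. Conversely, every model of $\Phi_k$ has an expansion in which all types are good.

By Proposition 5.3, some realizable profile $p$ has only good types and has level sizes $N_0,\dots,N_L$. Let $p'\sqsubseteq p$ be minimal. A structure realizing $p'$ is again a model of $\Phi_k$. The type of an element determines its level, so the level sizes of this model are at most $N_0,\dots,N_L$. By Proposition 5.3 they equal these numbers. Hence $p'$ has an entry of size at least $N_L/2^{n_k}$, which exceeds $\exp_3(k-1)$ for large $k$. By Lemma 3.3 the threshold is at least as large.

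Given $n$, choose $k=\Omega(n)$ with $n_k\le n$, and repeat a view until there are $n$ views. This does not change the threshold. ∎

## 6. Complexity of Comparing View Sets

We say that an instance *rules out* a Boolean conjunctive query $Q$ if it is realizable and $Q$ is false in every structure that realizes it. We consider three problems. In the first two, the view sets have the same number of views.

- **Containment:** is $\mathrm{Im}(\mathcal V)\subseteq\mathrm{Im}(\mathcal V')$?
- **Equivalence:** is $\mathrm{Im}(\mathcal V)=\mathrm{Im}(\mathcal V')$?
- **Disclosure:** given $\mathcal V$ and $Q$, does some instance rule out $Q$?

**Theorem 6.1.** *For unary conjunctive views, with the vocabulary part of the input, Containment, Equivalence and Disclosure are complete for $\text{2-EXPTIME}^{\text{NEXPTIME}}$. The first two remain hard when the view sets differ in a single view.*

**Theorem 6.2.** *If some instance rules out $Q$, then so does one whose size is at most triply exponential in the size of $\mathcal V$ and $Q$. Conversely, for each $k\ge2$ there are $\mathcal V$ and $Q$ of size polynomial in $k$ such that some instance rules out $Q$, but none with fewer than $\exp_3(k-1)$ elements does.*

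### 6.1 The Upper Bounds

We first relate the three problems. Given $\mathcal V$ and $Q$, let $F$ be a new unary symbol. Form $\mathcal V^+$ by appending a view with body $F(x)$. Form $\mathcal V^Q$ by appending instead a view whose body is $F(x)$ together with the atoms of $Q$, written in variables other than $x$.

The class $\mathrm{Im}(\mathcal V^+)$ consists of all $(\mathbf J,X)$ with $\mathbf J\in\mathrm{Im}(\mathcal V)$ and $X\subseteq J$. It contains $\mathrm{Im}(\mathcal V^Q)$, and
$$\mathrm{Im}(\mathcal V^+)\setminus\mathrm{Im}(\mathcal V^Q)=\{(\mathbf J,X):\mathbf J\text{ rules out }Q,\ \emptyset\ne X\subseteq J\}.\tag{1}$$
So the complement of Disclosure reduces to both of the other problems, with view sets that differ in one view. Equivalence consists of two containments. For Theorem 6.1 it therefore suffices to prove the upper bound for Containment and the lower bound for Disclosure.

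Let $\mathcal V$ and $\mathcal V'$ have $n$ views each. Using Theorem 4.1, compute a number $t$ that bounds both thresholds and has doubly exponentially many binary digits. If containment fails, it fails on a profile with entries at most $t$. By (1), this already proves the first half of Theorem 6.2.

Consider the following oracle question. Given two view sets of $n$ views, numbers $t$ and $j$ in binary, and a padding string of length $2^n$, are there at least $j$ profiles with entries at most $t$ that are realizable for both view sets?

This question is in NEXPTIME. On an input of length $\ell$ there are at most $2^{\ell^2}$ such profiles. A machine can guess $j$ distinct profiles, guess two structures with at most $2^nt$ elements for each, and evaluate the views by exhaustive search.

Binary search with this oracle computes the number of such profiles in doubly exponential time. Run it for $(\mathcal V,\mathcal V')$ and for $(\mathcal V,\mathcal V)$. Containment holds iff the two numbers agree.

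### 6.2 The Lower Bounds

The translation into views in Section 5 controls only the instances whose types are good. The present problems quantify over all instances, so we need a translation under which no unintended instance rules out the query.

Let $\Phi$ be a specification and $\Pi$ a set of further prohibitions. A colouring is *critical* if it is admitted by $\Phi$ but not by $\Phi\cup\Pi$. If the colours are $C_1,\dots,C_h$, the *code* of a colouring is the instance on the same universe with relations $V_i^1=C_i$ and $V_i^0=\neg C_i$ for $1\le i\le h$, and with one further relation $V_*=\emptyset$.

**Proposition 6.3.** *Suppose that every model of $\Phi$ has an element in $C_1$ and an element outside $C_1$. From $\Phi$ and $\Pi$ one can compute, in polynomial time, a view set and a Boolean conjunctive query $Q$ such that the instances that rule out $Q$ are exactly the codes of the critical colourings.*

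We postpone its proof to Section 6.3.

*Proof of the lower bounds in Theorems 6.1 and 6.2.* Let $\mathcal L\in\text{2-EXPTIME}^{\text{NEXPTIME}}$ and let $w$ be an input word. We pass from the oracle computation to a minimization problem, then to tilings, and then to a specification.

*From oracle answers to costs.* This step follows Krentel [1988]. We may assume that the oracle machine for $\mathcal L$ keeps to its time bound whatever answers it receives, and that the number of its questions depends only on $|w|$.

A nondeterministic one-tape machine simulates it by guessing the answers. For each answer "yes", it also guesses an accepting computation of the NEXPTIME machine, and it aborts if this guess fails. At the end it reads the sequence of answers as a binary number $z$, with the first answer most significant, with 0 for "yes" and 1 for "no". It then visits a special state exactly $z$ times and halts with the verdict of the simulated machine. Call such a run *completed*, and call $z$ its *cost*. All runs take at most triply exponential time.

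There is a completed run with the correct answers. In any completed run with other answers, the first error is a "no" in place of a "yes", so the cost is larger. Hence the completed runs of least cost all accept if $w\in\mathcal L$, and all reject otherwise.

*From runs to tilings.* Choose $k$, polynomial in $|w|$, so that $N=N_{L-1}$ is large enough for every run to fit in an $N\times N$ space-time diagram. We use the standard encoding of such diagrams by tiles (see van Emde Boas [1997]). It yields, in polynomial time, a set of tiles, horizontal and vertical compatibility relations, and a set of permitted tiles for each of the four borders. Every valid tiling of the $N\times N$ square represents a completed run on $w$, and every completed run is represented. Each row holds one configuration, with the halting configuration repeated, and exactly one tile in each row carries the state.

Call a tile *costly* if it carries the special state, and *rejecting* if it carries the rejecting state. The cost of a tiling is the number of cells with a costly tile. Every tiling has a cell whose tile is not costly.

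Let $\mu$ be the least cost of a valid tiling. Let $\mu'$ be the least cost of a valid tiling without rejecting tiles, or $\infty$ if there is none. Then $w\notin\mathcal L$ iff $\mu<\mu'$.

*From tilings to a specification.* Extend $\Phi_k$ to a specification $\Psi$, with a new colour $M$ and a hidden unary symbol $T_\delta$ for each tile $\delta$. Add the following sentences.

**(R4)** $\bigvee_{j<k}\neg B_j(x)\ \vee\ E(x)\ \vee\ \bigvee_\delta T_\delta(x)$.

**(P4)** For each horizontally incompatible pair $(\delta,\delta')$, prohibit
$$T_\delta(x),T_{\delta'}(y),P_1(x,a),P_1(y,a),P_2(x,b),P_2(y,b'),S(b,b'),\neg Z(b').$$
For vertically incompatible pairs, do the same with $P_1$ and $P_2$ exchanged.

**(P5)** Prohibit $T_\delta(x),P_1(x,a),Z(a)$ if $\delta$ is not permitted in the first row. Prohibit $T_\delta(x),P_1(x,a),S(a,a'),Z(a')$ if $\delta$ is not permitted in the last row. Treat the first and last columns in the same way, using $P_2$.

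**(P6)** Prohibit $T_\delta(x),\neg M(x)$ for each costly $\delta$.

Let $\Pi$ prohibit $T_\delta(x)$ for each rejecting $\delta$.

A critical colouring must satisfy the condition of Proposition 5.3. Take any colouring that does so. There are two cases.

*Case 1: $c_i\ne N_i$ for some $i<L$.* In a standard expansion, all of level $L$ lies in $E$. Leaving every $T_\delta$ empty gives a model of $\Psi\cup\Pi$. The colouring is not critical.

*Case 2: $c_i=N_i$ for all $i<L$.* Let $r$ be the number of elements of level $L$ that lie in $M$. We claim that $\Psi$ admits the colouring iff $r\ge\mu$, and that $\Psi\cup\Pi$ admits it iff $r\ge\mu'$.

Take an expansion to a model of $\Psi$. By Subproperty 5.4, level $L-1$ is exact, and each pair $(a,b)$ from it is the coordinate pair of some element of level $L$. Choose one such element for each pair. The chosen elements are distinct and lie outside $E$, so by (R4) we can choose a tile that holds of each. By (P4) and (P5) this gives a valid tiling. By (P6) its cost is at most $r$. If $\Pi$ holds, the tiling has no rejecting tile.

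Conversely, take a valid tiling of cost at most $r$. Since $c_L\ge N^2$, we can map level $L$ onto the cells so that each costly cell receives a single element, which lies in $M$. Any surplus elements go to a cell that is not costly. Use this map as $\mathrm{val}$ in a standard expansion, and give each element of level $L$ the tile of its cell. The result is a model of $\Psi$, and it satisfies $\Pi$ if the tiling has no rejecting tile. This proves the claim.

Every value of $r$ occurs for some colouring in Case 2. So a critical colouring exists iff $\mu<\mu'$, that is, iff $w\notin\mathcal L$. Proposition 6.3 applies with $C_1=B_0$, and reduces the complement of $\mathcal L$ to Disclosure. Since the class is closed under complement, Theorem 6.1 follows.

For Theorem 6.2, use a single tile that is rejecting, not costly, compatible with itself and permitted on every border. Then $\mu=0$ and $\mu'=\infty$, so critical colourings exist. Each has at least $N_L\ge\exp_3(k-1)$ elements. ∎

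### 6.3 From Specifications to Views

*Proof of Proposition 6.3.* We may assume that $\Phi\cup\Pi$ is plain, with the auxiliary sentences of Section 5.1 placed in $\Phi$. We again use three procedures.

*The procedure* `conjoin`. This removes disjunction from the requirements, using membership in $C_1$ as a truth value. For each hidden symbol $R$, introduce a symbol $R'$ with one extra argument. Do the same for each signed colour $\lambda\in\{C_i,\neg C_i\}$, regarded as a unary symbol.

Replace each requirement $\rho=\forall x\exists\bar y\,(\alpha_1\vee\dots\vee\alpha_r)$ by
$$\forall x\exists\bar y\,\exists s_1\dots s_r\,\bigl(O_\rho(s_1,\dots,s_r)\wedge\alpha'_1\wedge\dots\wedge\alpha'_r\bigr).$$
Here $O_\rho$ is new, and $\alpha'_j$ results from $\alpha_j$ by replacing each hidden atom $R(\bar u)$ by $R'(\bar u,s_j)$ and each colour literal $\lambda(u)$ by $\lambda'(u,s_j)$.

In the patterns of $\Phi$ and $\Pi$, replace each hidden atom $R(\bar u)$ by $R'(\bar u,s),C_1(s)$, with a new variable $s$ for each atom. Finally, add to $\Phi$ prohibitions with the patterns
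$$O_\rho(s_1,\dots,s_r),\neg C_1(s_1),\dots,\neg C_1(s_r)\qquad\text{and}\qquad\lambda'(u,s),C_1(s),\neg\lambda(u).$$
Call the results $\Phi'$ and $\Pi'$. All their patterns are connected.

Given a model of $\Phi$, let $R'(\bar u,s)$ mean $C_1(s)\to R(\bar u)$, and define $\lambda'$ likewise. Let $O_\rho$ hold of the tuples that meet $C_1$. A new requirement is satisfied by choosing $s_j$ inside $C_1$ for a true disjunct and outside $C_1$ for the others. This gives a model of $\Phi'$, which satisfies $\Pi'$ if the original model satisfies $\Pi$.

Conversely, given a model of $\Phi'$, let $R(\bar u)$ mean $\exists s\,(C_1(s)\wedge R'(\bar u,s))$. Each original pattern then holds iff its replacement does. In any witness for a new requirement, some $s_j$ lies in $C_1$, and then $\alpha_j$ holds. So we obtain a model of $\Phi$, which satisfies $\Pi$ if the given model satisfies $\Pi'$.

The admitted and critical colourings are therefore unchanged. The requirements of $\Phi'$ combine into one sentence $\forall x\,\alpha(x)$, where $\alpha$ is a conjunctive query over hidden symbols only.

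*The procedure* `collect`. This gathers all prohibitions into one positive sentence, which can be switched off whenever some element lacks a value for a colour. In all patterns, write a new symbol $C_i^1$ for $C_i$ and a new symbol $C_i^0$ for $\neg C_i$. Introduce further unary symbols $W_1,\dots,W_h,X,H$, and let $\sigma$ be the resulting vocabulary. Put
$$\alpha^+(x)=\alpha(x)\wedge\exists y\,X(y)\wedge\bigwedge_{i\le h}\exists y\,W_i(y).$$

Let $\mathcal B$ consist of the patterns of $\Phi'$ and the patterns $C_i^0(z)\wedge C_i^1(z)$ for $i\le h$. Define lists of connected patterns by
$$\begin{aligned}
\mathcal B_i&=\{W_i(z)\wedge C_i^0(z),\ \ W_i(z)\wedge C_i^1(z)\}\qquad(1\le i\le h),\\
\mathcal B_{h+1}&=\mathcal B\cup\{H(z)\},\\
\mathcal B_{h+2}&=\mathcal B\cup\{\text{the patterns of }\Pi'\}.
\end{aligned}$$
Let $\beta$ say that every list has a pattern that is matched. If each of the first $h$ lists has a match, then
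$$\beta\text{ is false}\iff\mathcal B\text{ has no match, and either }H=\emptyset\text{ or }\Pi'\text{ holds}.\tag{2}$$

*The procedure* `double`. This turns $\beta$ into a conjunctive query without adding elements. For each $R\in\sigma$ of arity $r$, take a symbol $\hat R$ of arity $2r$, which we read as an $r$-ary relation on pairs.

For a conjunctive query $\varphi$ over $\sigma$, obtain $\varphi^{\mathrm d}$ by replacing each atom $R(u_1,\dots,u_r)$ by $\hat R((u_1,u_1),\dots,(u_r,u_r))$. Obtain $\varphi^\times$ by replacing each $R$ by $\hat R$ and each variable by a pair of new variables. The *diagonal* $\mathbf I^{\mathrm d}$ of a structure $\mathbf I$ is the $\sigma$-structure on $I$ in which $R(\bar u)$ holds iff $R(\bar u)^{\mathrm d}$ holds in $\mathbf I$.

Write $\mathcal B_i=\{\beta_{i1},\dots,\beta_{ir_i}\}$, using disjoint sets of variables for all the $\beta_{ij}$. Let $z_{ij}$ be one of the pairs of variables in $\beta_{ij}^\times$. Take new symbols $\mathit{Sel}_i$, each with $r_i$ pairs as arguments, and let $\gamma$ be the existential closure of
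$$\bigwedge_i\Bigl(\mathit{Sel}_i(z_{i1},\dots,z_{ir_i})\wedge\bigwedge_j\beta_{ij}^\times\Bigr).$$
With $\omega$ standing for a pair of variables, define
$$\mathit{Sink}(x)=\exists\omega\,\Bigl(\bigwedge_{R\in\sigma}\hat R(\omega,\dots,\omega)\wedge\bigwedge_i\bigwedge_{j\le r_i}\mathit{Sel}_i(\omega,\dots,\omega,(x,x),\omega,\dots,\omega)\Bigr),$$
where $(x,x)$ is in position $j$. The views and the query are
$$\begin{aligned}
V_i^b(x)&\leftarrow\bigl(C_i^b(x)\wedge\alpha^+(x)\bigr)^{\mathrm d},\ \mathit{Sink}(x)\qquad(1\le i\le h,\ b\in\{0,1\}),\\
V_*(x)&\leftarrow\hat X(x,x),\ \gamma,\\
Q&=\exists x\,\hat H(x,x).
\end{aligned}$$
They are computable in polynomial time.

Call an instance *proper* if $V_*$ is empty and $V_i^0\cup V_i^1$ is the whole universe for every $i$. Subproperty 6.5 below shows that only proper instances can rule out $Q$. Subproperty 6.6 shows that a proper instance does so iff it is the code of a critical colouring. ∎

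**Subproperty 6.4 (Correctness of `double`).**

1. *If every element of $\mathbf I$ satisfies $\mathit{Sink}$ and $\mathbf I^{\mathrm d}\models\beta$, then $\mathbf I\models\gamma$.*
2. *Every $\sigma$-structure $\mathbf A$ with at least two elements is the diagonal of a structure $\hat{\mathbf A}$ in which every element satisfies $\mathit{Sink}$, and in which $\gamma$ holds only if $\mathbf A\models\beta$.*

*Proof.* For statement 1, fix $i$ and take a match of some $\beta_{ij}$ in $\mathbf I^{\mathrm d}$. It gives a match of $\beta_{ij}^\times$ that sends $z_{ij}$ to a pair $(a,a)$. Send all pairs of variables in the other patterns of $\mathcal B_i$ to a witness $\omega$ for $\mathit{Sink}(a)$. This satisfies the $i$th conjunct of $\gamma$.

For statement 2, choose a pair $\omega$ of two distinct elements. Let $\hat R$ contain the diagonal copies of the tuples of $R$ and the tuple $(\omega,\dots,\omega)$. Let $\mathit{Sel}_i$ contain the tuples that have a diagonal pair in one position and $\omega$ in all others. Then $\mathit{Sink}$ holds everywhere, and the diagonal is $\mathbf A$.

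In a match of $\gamma$, for each $i$ some $z_{ij}$ is sent to a diagonal pair. No fact of any $\hat R$ mixes diagonal pairs with $\omega$, and $\beta_{ij}$ is connected. So all of $\beta_{ij}^\times$ is matched on the diagonal, and $\beta_{ij}$ has a match in $\mathbf A$. ∎

**Subproperty 6.5 (Improper instances).** *No improper instance rules out $Q$.*

*Proof.* First take a realizable instance with a single element $a$. Every view body contains an $\hat H$-atom. So if some view is non-empty, every realization satisfies $Q$. If all views are empty, the structure whose only fact is $\hat H(a,a)$ realizes the instance and satisfies $Q$.

Now take an improper instance with at least two elements. Define a $\sigma$-structure $\mathbf A$ on its universe by putting $C_i^b=V_i^b$ and making all other relations full, with one exception.

- If $V_*\ne\emptyset$, put $X=V_*$. Take $\hat{\mathbf A}$ and make every $\mathit{Sel}_i$ full. Then $\gamma$ holds, by sending every pair of variables to $\omega$.
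- If $V_*=\emptyset$, some element $a$ lies outside $V_i^0\cup V_i^1$ for some $i$. Put $W_i=\{a\}$. Then $\mathcal B_i$ has no match, so $\gamma$ fails in $\hat{\mathbf A}$.

In both cases $\alpha^+$ holds at every element of $\mathbf A$, because the hidden relations of $\Phi'$ are full and $X$ and all $W_i$ are non-empty. The constructed structure therefore realizes the instance. It satisfies $Q$ because $H$ is full. ∎

**Subproperty 6.6 (Proper instances).** *A proper instance is realizable iff it is the code of a colouring admitted by $\Phi'$. It has a realization satisfying $Q$ iff it is the code of a colouring admitted by $\Phi'\cup\Pi'$.*

*Proof.* Let $\mathbf I$ realize a proper instance. Every element lies in some $V_1^b$, so it satisfies $\mathit{Sink}$ in $\mathbf I$ and $\alpha^+$ in $\mathbf I^{\mathrm d}$. Hence, in $\mathbf I^{\mathrm d}$, we have $C_i^b=V_i^b$, and $X$ and all $W_i$ are non-empty.

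Since $V_*$ is empty, $\gamma$ fails. By Subproperty 6.4, $\beta$ fails in $\mathbf I^{\mathrm d}$. The instance is proper, so each of the first $h$ lists has a match, and (2) applies. Thus $\mathcal B$ has no match. It follows that $C_i^0$ is the complement of $C_i^1$, and that the instance is the code of a colouring which $\mathbf I^{\mathrm d}$ expands to a model of $\Phi'$. If $\mathbf I\models Q$, then $H\ne\emptyset$, and (2) shows that $\Pi'$ holds as well.

Conversely, take a model of $\Phi'$. It has at least two elements, by the hypothesis on $C_1$. Regard it as a $\sigma$-structure $\mathbf A$ with $X$ and all $W_i$ full. Make $H$ full if $\Pi'$ holds, and empty otherwise. By (2), $\beta$ fails. So $\hat{\mathbf A}$ realizes the code of the colouring, and it satisfies $Q$ if $\Pi'$ holds. ∎

## 7. Varying the Definitions

We first check that the results do not depend on the universe being visible.

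**Proposition 7.1.** *Theorems 4.1, 5.1, 6.1 and 6.2 remain true if elements that lie in no view are deleted from every instance.*

*Proof.* An element that occurs in no fact lies in no view, and can be added to any structure without other effect. So, for $t\ge\theta(\mathcal V)$, a profile on the non-empty types is realizable in the new sense iff its extension by $p(\emptyset)=t$ is realizable in the old sense. Truncation at $t$ therefore remains valid, and the algorithm of Section 6.1 works with this entry fixed. The reduction from Disclosure also remains valid, with $X$ now allowed to contain elements outside the other views.

For the lower bounds, take new unary symbols $\mathit{In}$ and $\mathit{On}$. Add the atom $\mathit{In}(y)$ for every variable $y$ of every view and of $Q$, and append a view with body $\mathit{In}(x)$. Then add the atom $\mathit{On}(z)$, with $z$ new, to every view.

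If both new relations are non-empty, the visible instance is the original instance of the substructure induced by $\mathit{In}$, with one extra full relation. Otherwise all views are empty. The empty instance does not rule out the query, since the query does not mention $\mathit{On}$. So thresholds, containments and the instances that rule out $Q$ all carry over. ∎

Next, suppose that a view may be a union of conjunctive queries, each of length at most $m$. The proofs in Sections 3, 4 and 6.1 apply unchanged, since one valuation of one disjunct witnesses each view membership. The bounds are therefore the same.

If inequalities are allowed in view bodies, a threshold need not exist. Let $V_1,V_2$ be the two projections of a binary relation $R$, and let
$$V_3(x)\leftarrow R(x,y),R(x,z),y\ne z\qquad\qquad V_4(x)\leftarrow R(y,x),R(z,x),y\ne z.$$
An instance with $V_3=V_4=\emptyset$ is realizable iff $|V_1|=|V_2|$.

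Finally, some restriction on the shape of the bodies lowers the threshold sharply. The following is the usual filtration argument from modal logic.

**Proposition 7.2.** *Suppose that all relations have arity at most two, and that each of the $n$ view bodies is a tree of length at most $m$, without loops or parallel edges. Then $\theta(\mathcal V)\le2^{nm}$.*

*Proof.* Root each body at its head variable, and associate a unary query with each atom. For a unary atom, this is the atom itself. For a binary atom, it is the atom together with the subtree below it, with the upper variable free. There are at most $nm$ such queries, and each view is a conjunction of some of them.

Identify elements that satisfy the same queries. By induction on the height of a query, it holds of a class in the quotient iff it holds of the members of that class. So every realizable profile lies above a realizable profile of total size at most $2^{nm}$. Now apply Lemma 3.3. ∎

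## 8. Related Work

The notions of UCV, realizability and justification set come from Bailey et al. [2010]. The unary negation fragment of ten Cate and Segoufin [2013] contains UCV and has a 2-EXPTIME-complete satisfiability problem. Abiteboul and Duschka [1998] studied whether one given view instance is realizable. These results concern the existence of a single database. We know of no earlier bound on the threshold, and no earlier classification of the problem of comparing the realizable instances of two sets of unary views.

Disclosure is the unary view case of the schema-level negative query implication problem, ∃NQI, of Benedikt et al. [2021]. Their setting corresponds to the convention of Proposition 7.1. For some classes of background theories they reduce schema-level problems to a single simple instance. For others, including conjunctive views of unrestricted arity, they prove ∃NQI undecidable. Unary views fall between these cases: the problem is decidable, but its smallest witness can be triply exponential.

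Manière and Przybyłko [2025] describe the possible cardinalities of a single concept or role over a description logic knowledge base. Duplication of elements, as in Lemma 3.2, is standard and appears there too. Our lower bound depends on the interaction of exponentially many cardinalities.

The closest work in method is that of Lutz and Manière [2024] on circumscription. They shrink a model while preserving its rare types, and iterate over the types. Our derivation of Theorem 4.1 from Proposition 4.3 follows this scheme, which also resembles the argument of Rackoff [1978]. For the guarded fragment each of their steps costs an exponential, and they prove Tower-completeness by exploiting minimized predicates. Their hardness proof uses guarded existential rules, which can demand a witness for every tuple of a relation. A unary view can demand a witness only for an element, and we have neither background constraints nor a minimization semantics. Sections 5.2 and 6.3 overcome these restrictions.

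Several other tools are borrowed. The use of distance colourings to obtain small quotients of bounded-degree structures belongs to the line of work begun by Häggkvist and Hell [1993]. Repeated squaring as a source of large minimal objects is familiar from Lipton [1976]. The counting argument in Section 6.1 is the census technique, as used by Hemachandra [1989]. Simulating disjunction by extra truth-value arguments is a known device; see Gottlob and Papadimitriou [2003].

## 9. Summary and Further Work

The finite instances realizable by a set of unary conjunctive views always form a first order definable class. The quantifier rank needed to define it can be triply exponential, and comparing two such classes is complete for $\text{2-EXPTIME}^{\text{NEXPTIME}}$. Table 1 collects the bounds on the threshold.

**Table 1: Worst-Case Threshold of $n$ Unary Views with Rules of Length at Most a Fixed $m\ge21$**

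| View definitions | Threshold |
|---|---|
| Tree-shaped, over relations of arity at most two | at most $2^{O(n)}$ |
| Conjunctive | $\exp_3(\Theta(n))$ |
| Unions of conjunctive queries | $\exp_3(\Theta(n))$ |
| Conjunctive with inequality | need not exist |

Two questions remain open. The first is the constant in the top exponent: for fixed length, our bounds leave the threshold between $\exp_3(\varepsilon n)$ and $\exp_3(n+o(n))$. The second is whether Equivalence remains as hard for connected views, or for views of bounded length. The translation in Section 6.3 uses one long disconnected view to collect all the prohibitions, so either restriction would need a different treatment of the improper instances.
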